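\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Ot{\widetilde O}
\def\one{\bm 1}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\DeclareMathOperator{\Var}{TV}
\DeclareMathOperator{\diag}{diag}

\title{Randomized piecewise linear systems for constant coefficient parabolic
obstacle problems in two or more dimensions:\\ accuracy $h^2$ in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parabolic obstacle problem for a constant coefficient operator with
Dirichlet conditions, discretized in space by a monotone stencil of stepsize
$h=1/N$ in a fixed dimension $d\ge2$. The data are polynomially bounded in $N$, and
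the nodal loads are piecewise polynomials in time, of logarithmic degree and with
$O(N^d)$ pieces in all. We prove that, if the initial residual and the time
variation of the load are bounded in the discrete $L^1$ norm, then the semidiscrete
solution can be computed {\em on the whole time interval} $[0,1]$, with error at most
$h^2$ in the maximum norm, in $N^{d+o(1)}$ expected real operations. Any single value
is then available at polylogarithmic cost. Neither monotonicity in time, nor
nondegeneracy, nor regularity of the free boundary is required. The method replaces
the obstacle by weak springs placed at random heights. We show that, on average,
these have to be updated only a polylogarithmic number of times per node.
\end{abstract}

\section{Introduction}

The parabolic obstacle problem describes melting, oxygen consumption and optimal
stopping, and it is usually solved by marching in time. Each implicit step is a linear
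complementarity problem. Brugnano and Sestini \cite{BS} write this step as a
{\em piecewise linear system} (PLS), in the sense of \cite{BC}, and solve it by a
Newton-type iteration with finite termination. In their second parabolic test, the
number of iterations at every time step equals that of the stationary problem. This
raises the question studied here: is the evolution really more expensive than a
single stationary problem?

Much is known about the cost of one step. Active set iterations generally slow down
under mesh refinement \cite{PH}, but a complementarity problem with a graph Laplacian
can be solved in nearly linear time \cite{CPW} (see also \cite{Vl}). What remains is
the number of steps. The implicit Euler method has order one \cite{NSV}. On a grid
with $N^d$ nodes and stepsize $h=1/N$, it therefore takes about $N^{d+2}$ operations
to match the consistency error $h^2$ of the usual stencils. Multistep formulae have
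been proposed (see, e.g., \cite{BD}), but even a method attaining order $p$ would cost
$N^{d+2/p}$.

Faster methods exist when the geometry is simple or known in advance. For American
options in one space dimension, Ahmad et al.\ \cite{ABC} perform $K$ explicit steps
on $O(K)$ nodes in $O(K\log^2K)$ operations, using the fact that the free boundary is
a single point which moves monotonically. Stencil computations on one arbitrarily
moving interval are treated in \cite{Gr}. Fast potential methods apply to the heat
equation in domains with a prescribed motion \cite{WGJV}. For general data, however,
the coincidence set has unknown shape, a node may enter and leave it repeatedly, and
the solution may hover just above the obstacle on a large region.

In this paper we show that $N^{d+o(1)}$ expected operations suffice to reach the
accuracy $h^2$ at all nodes and at all times. This holds for $d\ge2$, for constant
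coefficient stencils on arbitrary Dirichlet domains, under an $L^1$ bound and mild size
conditions on the data (Theorem~\ref{main}). To our knowledge, no such bound was
previously available. Two new estimates are at its core. The first one says that,
after a random perturbation of the obstacle, the evolution is linear except for an
almost linear number of changes, each involving one node. The second one says that
these changes can be found at a cost governed by the {\em second} spatial differences
of the velocity. Unlike the velocity itself, these are summable within our budget.

Several ingredients come from elsewhere. Exponential perturbations are used to reduce
the number of switches in online learning \cite{KV}, and the averaging of sparse
constraints into a zero order term is familiar from homogenization \cite{CM}. Our
$L^1$ estimate is a discrete form of a classical one \cite{BSt}. The compression of
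propagators follows diffusion wavelets \cite{CoM} and $\mathcal H^2$-matrices
\cite{HKS}, and their reuse in space-time follows Gosper \cite{Go}. The search for a
minimum is a lazy variant of a kinetic tournament \cite{BGH}.

Section~\ref{prob} states the problem and the main result, and Section~\ref{model}
introduces the randomized PLS. Sections~\ref{prop} and \ref{track} explain how its
linear phases are computed and observed, while Section~\ref{tour} deals with the
search for the nodes to be updated. The procedure is assembled in Section~\ref{all},
and Section~\ref{fine} gives some conclusions.

\section{The parabolic obstacle problem}\label{prob}

Consider the problem
\[
u_t\ge \mathcal Lu+f,\qquad u\ge\psi,\qquad (u-\psi)(u_t-\mathcal Lu-f)=0,
\qquad 0<t<1,
\]
with initial value $u_0$ and Dirichlet boundary conditions. Fix $d\ge2$, set $h=1/N$,
and let $\Omega\subseteq\{0,\dots,N-1\}^d$ be an arbitrary set of $n$ interior nodes.
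After a discretization in space, the vector $\bm y$ of the nodal values of $u-\psi$ is
the unique Lipschitz solution of
\begin{equation}\label{P}
\bm y\ge\bm0,\qquad \bm y'+h^{-2}T\bm y\ge\bm b(t),\qquad
\bm y^T(\bm y'+h^{-2}T\bm y-\bm b)=0,\qquad \bm y(0)=\bm y_0\ge\bm0 .
\end{equation}
Let $\varepsilon\le1$ be the required accuracy. We assume that, for a fixed constant
$C_0$:
\begin{description}
\item[A1:] $T_{il}=-w(l-i)$ for $l\ne i$. The weights $w(e)\ge0$ vanish for
$|e|>C_0$, and $w(e)\ge1/C_0$ for the $2d$ unit vectors. Moreover,
$\sum_ew(e)\le T_{ii}\le C_0$ and $|\sum_e e\,w(e)|\le C_0h$.
\item[A2:] Each $b_i$ is a right continuous piecewise polynomial of degree at most
$C_0\log N$. The total number of pieces is $n_b$.
\item[A3:] The entries of $\bm y_0$, the monomial coefficients of these polynomials,
$n_b$ and $1/\varepsilon$ are at most $N^{C_0}$ in absolute value.
\end{description}
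Assumption {\bf A1} covers the 5-point Laplacian, as well as monotone stencils with a
bounded constant drift and a discount term. Denoting by $\Var$ the total variation in
time, we set
\[
V=h^d\Big(\|\bm b(0)-h^{-2}T\bm y_0\|_1+\sum_{i\in\Omega}\Var b_i\Big).
\]
An {\em operation} is an exact arithmetic operation, comparison, square root or
exponential on real numbers, a memory access, or the drawing of an exponential random
variable.

\begin{thm}\label{main}
Let $d\ge2$ and let {\bf A1}--{\bf A3} hold. There is a randomized procedure which,
in an expected number of operations at most
\[
\Big(n_b+N^d\Big(1+\frac{Vh^2}{\varepsilon}\Big)\Big)
\exp\Big(O\big(\sqrt{\log N\,\log\log N}\big)\Big),
\]
builds a representation of the solution of (\ref{P}) with the following property.
For any $i\in\Omega$ and $t\in[0,1]$, it returns $y_i(t)$ with error at most
$\varepsilon$ in $(\log N)^{O(1)}$ operations. The error bound holds for every outcome
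of the random choices. The implied constants depend only on $d$ and $C_0$.
\end{thm}

\begin{rmk}
If $V=O(1)$, $n_b=O(N^d)$ and $\varepsilon=h^2$, the cost is $N^{d+o(1)}$. When
$\Omega$ fills a fixed fraction of the grid, this exponent is optimal, since the data
have to be read. If $f$, $\psi$ and the boundary values do not depend on time, then $V$
is the discrete $L^1$ norm of $f+\mathcal L_hu_0$, where $\mathcal L_h$ is the discrete
operator. The obstacle may then be arbitrarily rough. In general, one has to add the
time variation of $f+\mathcal L_h\psi-\psi_t$, and a boundary term which vanishes if
$u-\psi$ is constant in time on the boundary.
\end{rmk}

In what follows, $C$ denotes constants depending only on $d$ and $C_0$, and $\Ot$ hides
powers of $\log N$. Distances are measured in the maximum norm, and an upper index $k$
denotes time. We may assume that $N$ is large, since Lemma~\ref{euler} below settles
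the case of bounded $N$.

It is convenient to rescale the problem. We set
\[
\delta=(\log N)^{-4},\quad L=C_1\log N,\quad
\bm z(t)=\frac{2L}{\varepsilon}\,\bm y(h^2t),\quad
\bm g(t)=\frac{2Lh^2}{\varepsilon}\,\bm b(h^2t),\quad 0\le t\le N^2,
\]
with $C_1>d$ so large that $\delta(e^{L-1}-1)\ge\sup_t\|\bm g(t)\|_\infty$. Then $\bm z$
solves (\ref{P}) with $T$ and $\bm g$ in place of $h^{-2}T$ and $\bm b$, and we need it
with error at most $2L$. We introduce $K=2^J$ time steps, most of which will never be
performed, and we put
\[
\tau=N^2/K,\qquad M=I-\tau T,\qquad \bm g^k=\bm g(k\tau),\qquad
\mu=N^d\big(1+2LVh^2/\varepsilon\big).
\]
Here $K=N^{O(1)}$ is sufficiently large; in particular, $\tau(C_0+e^{L+1})\le1/2$. Thus
$M\ge O$, and its row and column sums are at most one. Three preliminary results will
be needed.

\begin{lem}\label{euler}
Let $\bm z^0=\bm z(0)$ and $\bm z^{k+1}=\max\{\bm0,M\bm z^k+\tau\bm g^k\}$. If
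$K=N^{O(1)}$ is large enough, then $\|\bm z(t)-\bm z^k\|_\infty\le1$ for
$k\tau\le t\le(k+1)\tau$.
\end{lem}
\begin{proof}
Almost everywhere, $z_i'$ equals either $0$ or $(\bm g-T\bm z)_i$. Hence $\max_iz_i$
grows at a rate at most $\sup\|\bm g\|_\infty$, and $\bm z$, $\bm z'$ are bounded by
some $Z=N^{O(1)}$. During one step, $z_i$ is the reflection at zero,
$\omega(t)+\max\{0,-\min_{s\le t}\omega(s)\}$, of the path
$\omega(t)=z_i(k\tau)+\int_{k\tau}^t(\bm g-T\bm z)_i$. The reflection is 2-Lipschitz in
the maximum norm, and freezing the integrand gives the discrete step. So the local
error is at most $2\tau$ times the sum of $2C_0Z\tau$ and the variation of $g_i$ in the
step. Since the discrete step is nonexpansive, the global error is at most $\tau$ times
a power of $N$ which does not depend on $K$.
\end{proof}

Let $p_k$ be the law, after $k$ steps, of the walk on $\ZZ^d$ which moves by $e$ with
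probability $\tau w(e)$ and otherwise stays put. The $(i,l)$ entry of a product of $k$
matrices lying between $O$ and $M$ is at most $p_k(l-i)$. We write $\|\nabla^2v\|_1$ for
the sum of the absolute values of all the second differences, pure and mixed, of a
function $v$ on $\ZZ^d$. Vectors on $\Omega$ are extended by zero.

\begin{lem}\label{kernel}
For $t=k\tau\le N^2$ and $\rho>0$,
\[
\max p_k\le C(1+t)^{-d/2},\qquad \|\nabla^2p_k\|_1\le\frac{C}{1+t},\qquad
\sum_{|i|>\rho\sqrt{1+t}}p_k(i)\le Ce^{-\rho}.
\]
\end{lem}
\begin{proof}
After $m$ steps, the law of the lazy simple random walk is at most $C(1+m)^{-d/2}$, and
its first differences have $\ell^1$ norm at most $C(1+m)^{-1/2}$ \cite[Chapter~2]{LL}.
Splitting the walk in two halves bounds the second differences by $C/(1+m)$. By
{\bf A1}, each of our steps is a lazy simple step with probability $\tau/C_0$. We
condition on the binomial number $m$ of such steps, and use
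$\PP(m<t/(2C_0))\le e^{-t/(8C_0)}$, to get the first two bounds. The third one follows
from Markov's inequality: the exponential moment of a coordinate, with parameter
$\lambda=\pm(1+t)^{-1/2}$, is at most $\exp(Ct(h|\lambda|+\lambda^2))\le C$.
\end{proof}

\begin{lem}\label{kato}
Let $D^k\ge O$ be diagonal, with $M-\tau D^k\ge O$. If $\bm v^0=\bm\sigma^0$ and
$\bm v^{k+1}=(M-\tau D^k)\bm v^k+\bm\sigma^{k+1}$, then
\[
\tau\sum_{k<K}\one^T(T+D^k)|\bm v^k|\le\sum_{k<K}\|\bm\sigma^k\|_1 .
\]
\end{lem}
\begin{proof}
Take $\bm\sigma^K=\bm0$, and add up the inequalities
\[
\|\bm v^{k+1}\|_1\le\|\bm v^k\|_1-\tau\one^T(T+D^k)|\bm v^k|+\|\bm\sigma^{k+1}\|_1.\qedhere
\]
\end{proof}

\section{Modeling through randomized PLS}\label{model}

Let $\theta_i$, $i\in\Omega$, be independent exponential variables with mean one. At
node $i$ we replace the obstacle by the force
\[
\beta_i(s)=\begin{cases}\delta\max\{0,\theta_i-s\},& s\ge0,\\
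\delta(\theta_i+e^{-s}-1),& s<0.\end{cases}
\]
Above the obstacle, this is a piecewise linear spring with a random threshold. Below
it, the spring stiffens. The function $\beta_i$ is convex and nonincreasing. Its right
derivative is $-\alpha_i$, where
$\alpha_i(s)=\delta\big(1_{\{\theta_i>s\}}+(e^{-s}-1)^+\big)$, and
\begin{equation}\label{mean}
\EE\beta_i(s)=\EE\alpha_i(s)=\delta e^{-s}\qquad\mbox{for all real }s.
\end{equation}
As in a Newton-type method, $\beta_i$ is replaced by its tangent at a point $c_i^k$:
\begin{equation}\label{traj}
\bm x^0=\bm z^0,\qquad \bm x^{k+1}=M\bm x^k+\tau(\bm g^k+\bm F^k),\qquad
F_i^k=\beta_i(c_i^k)+\alpha_i(c_i^k)(c_i^k-x_i^k).
\end{equation}
Set $a=1/256$. The trajectory (\ref{traj}) is {\em admissible} if, for all $i$ and $k<K$,
\begin{equation}\label{adm}
\min\{x_i^k,\theta_i\}\le c_i^k\le\min\{x_i^k+a,\theta_i\}.
\end{equation}
Node $i$ is {\em active} at time $k$ if $c_i^k<\theta_i$. At an active node
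$x_i^k\le c_i^k$, and at an inactive one $F_i^k=0$. In both cases, convexity gives
\begin{equation}\label{sand}
\beta_i(x_i^k+a)\le F_i^k\le\beta_i(x_i^k),\qquad
\beta_i(x_i^k)-F_i^k\le a\big(\alpha_i(x_i^k)-\alpha_i(x_i^k+a)\big).
\end{equation}

\begin{lem}\label{err}
If $\max_i\theta_i\le L$, every admissible trajectory satisfies
$\|\bm x^k-\bm z^k\|_\infty\le L$ for all $k$.
\end{lem}
\begin{proof}
By the choice of $\tau$, the maps
\[
\Phi(\bm x)=M\bm x+\tau(\bm g^k+\bm\beta(\bm x)),\qquad
\Phi_a(\bm x)=M\bm x+\tau(\bm g^k+\bm\beta(\bm x+a\one))
\]
preserve the order on $\{\bm x\ge-(L+1)\one\}$. By (\ref{sand}),
$\Phi_a(\bm x^k)\le\bm x^{k+1}\le\Phi(\bm x^k)$. Assume the claim at time $k$. Since
$\bm\beta(\bm z^k+L\one)=\bm0$, we get
$\bm x^{k+1}\le\Phi(\bm z^k+L\one)\le\bm z^{k+1}+L\one$. On the other hand,
\[
\bm x^{k+1}\ge\Phi_a(\bm z^k-L\one)\ge M\bm z^k+\tau\bm g^k-L\one,\qquad
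\bm x^{k+1}\ge\Phi_a(-L\one)\ge-L\one,
\]
the last inequality by the choice of $L$. Hence $\bm x^{k+1}\ge\bm z^{k+1}-L\one$.
\end{proof}

In particular, $\bm x^k$ and $\bm F^k$ are bounded by a power of $N$ independent of $K$.
By enlarging $K$, we may therefore assume that
\begin{equation}\label{slow}
\|\bm x^{k+1}-\bm x^k\|_\infty\le1/N .
\end{equation}
Both facts only use admissibility up to the current time.

We now compare $\bm x^k$ with the deterministic sequence
\[
\bar{\bm x}^0=\bm z^0,\qquad
\bar{\bm x}^{k+1}=M\bar{\bm x}^k+\tau\big(\bm g^k+\delta e^{-\bar{\bm x}^k}\big),
\]
which is used in the analysis only. As in Lemma~\ref{err}, $\bar{\bm x}^k\ge-L\one$.
Apply Lemma~\ref{kato} to its increments, with $D^k$ containing the secant slopes of
$-\delta e^{-s}$. Since $\one^TT\ge\bm0^T$, this gives
\begin{equation}\label{bv}
\sum_{i\in\Omega}\Var\big(\delta e^{-\bar x_i}\big)\le
\|\bm g^0-T\bm z^0\|_1+n+\sum_i\Var g_i\le\mu .
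\end{equation}
The next result shows that $\bm x^k-\bar{\bm x}^k$ is much smaller than the width $a$ of
the window (\ref{adm}). This is what prevents the linearization errors from triggering
further updates.

\begin{lem}\label{conc}
With probability $1-o(1)$, one has $\max_i\theta_i\le L$, and every admissible
trajectory satisfies $\|\bm x^k-\bar{\bm x}^k\|_\infty\le a/16$ for all $k$.
\end{lem}
\begin{proof}
The first event fails with probability at most $N^de^{-L}$. Put $\omega=a/48$,
$D^k=\diag(\delta e^{-\bar x_i^k})$, and
\[
r_i^k=a\big(\alpha_i(\bar x_i^k-a)-\alpha_i(\bar x_i^k+2a)\big),\quad
\varphi_{+,i}^k=\beta_i(\bar x_i^k+\omega),\quad
\varphi_{-,i}^k=\beta_i(\bar x_i^k-\omega)-r_i^k .
\]
By (\ref{mean}), and since $4a^2=3\omega/4$,
\begin{equation}\label{drift}
\EE\varphi_{+,i}^k\le(1-\omega/4)D_{ii}^k,\qquad
\EE\varphi_{-,i}^k\ge(1+\omega-4a^2)D_{ii}^k=(1+\omega/4)D_{ii}^k .
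\end{equation}
Define the correctors
\[
\bm W_\pm^0=\bm0,\qquad
\bm W_\pm^{k+1}=(M-\tau D^k)\bm W_\pm^k+\tau(\bm\varphi_\pm^k-\EE\bm\varphi_\pm^k).
\]

We first show that they are small. Any entry $W$ of $\bm W_\pm^k$ is a sum of
independent centered variables
$Y_i=\sum_{s<k}G_{is}(\varphi_{\pm,i}^s-\EE\varphi_{\pm,i}^s)$. The coefficients
$G_{is}\ge0$ are deterministic and satisfy
\[
\sum_sG_{is}\le\gamma:=C\log N,\qquad \sum_{i,s}G_{is}D_{ii}^s\le1 .
\]
The first bound follows from Lemma~\ref{kernel}, because $d\ge2$. The second one holds
because the recursion with source $\tau D^k\one$ stays below $\one$. Next,
$\varphi_{\pm,i}^s$ differs from a deterministic number by at most
$\delta(\theta_i-(\bar x_i^s)^++1)^+$, and $\EE((\theta_i-v)^+)^p\le p!\,e^{-v}$ for
every real $v$. Consequently,
\[
\EE|\varphi_{\pm,i}^s-\EE\varphi_{\pm,i}^s|^p\le2e\,p!\,(2\delta)^{p-1}D_{ii}^s,
\]
and H\"older's inequality gives $\sum_i\EE|Y_i|^p\le2e\,p!\,(2\delta\gamma)^{p-1}$ for
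$p\ge2$. Take $\lambda=(\delta\gamma)^{-1/2}\ge(\log N)^{3/2}/C$. Then
\[
\log\EE e^{\pm\lambda W}\le2e\sum_{p\ge2}\lambda^p(2\delta\gamma)^{p-1}\le8e,
\]
so that $\PP(|W|>\omega/4)\le2\exp(8e-\lambda\omega/4)$. There are $N^{O(1)}$ entries.
Hence, with probability $1-o(1)$, all of them are at most $\omega/4$ in absolute value.

On this event we prove by induction that $\bm U_-^k\le\bm x^k\le\bm U_+^k$, where
$\bm U_\pm^k=\bar{\bm x}^k\pm2\omega\one+\bm W_\pm^k$. This implies the claim. Since
$\bm U_+^k\ge\bar{\bm x}^k+\omega\one$, we have
$\bm\beta(\bm U_+^k)\le\bm\varphi_+^k$, and (\ref{drift}) gives
\[
\bm x^{k+1}\le\Phi(\bm U_+^k)\le
\bm U_+^{k+1}+\tau\big(D^k\bm W_+^k+\EE\bm\varphi_+^k-D^k\one\big)\le\bm U_+^{k+1}.
\]
By (\ref{sand}) and the induction hypothesis, $\bm F^k\ge\bm\beta(\bm x^k)-\bm r^k$.
Since $\bm U_-^k\le\bar{\bm x}^k-\omega\one$, we obtain in the same way
\[
\bm x^{k+1}\ge\Phi(\bm U_-^k)-\tau\bm r^k\ge
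\bm U_-^{k+1}+\tau\big(D^k\bm W_-^k+\EE\bm\varphi_-^k-D^k\one\big)\ge\bm U_-^{k+1}.\qedhere
\]
\end{proof}

A {\em reset} of node $i$ at time $k$ is an assignment
\begin{equation}\label{reset}
c_i^k=\min\{X_i+a/2,\theta_i\},\qquad\mbox{where }|X_i-x_i^k|\le a/32 .
\end{equation}
We call a trajectory {\em lazy} if all nodes are reset at time $0$, the points $c_i$
change only through resets, and a reset at time $k\ge1$ occurs only when
\begin{equation}\label{lazy}
x_i^k\le c_i^{k-1}-7a/8,\qquad\mbox{or}\qquad
c_i^{k-1}<\theta_i\ \mbox{ and }\ x_i^k\ge c_i^{k-1}-a/8 .
\end{equation}

\begin{thm}\label{few}
With probability at least $3/4$, one has $\max_i\theta_i\le L$, and every lazy
admissible trajectory has $\Ot(\mu)$ resets and increments
$\bm v^k=\bm x^{k+1}-\bm x^k$ which satisfy
\[
\sum_{k<K}\ \sum_{i\ \mathrm{active\ at}\ k}|v_i^k|=\Ot(\mu),\qquad
\sum_{k<K}\|\nabla^2\bm v^k\|_1=\Ot(\mu).
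\]
\end{thm}
\begin{proof}
The sequence $\bar x_i$ is deterministic and $\PP(\theta_i>s)\le e^{-s}$. Therefore,
$\EE\Var\min\{\bar x_i,\theta_i\}\le\Var e^{-\bar x_i}$. By (\ref{bv}), with
probability at least $7/8$,
\[
\sum_i\Var\min\{\bar x_i,\theta_i\}\le8\mu/\delta .
\]
Assume this, together with the event in Lemma~\ref{conc}. By (\ref{reset}) and
(\ref{lazy}), $\min\{x_i,\theta_i\}$ changes by at least $3a/8-a/32>a/4$ between two
consecutive resets of node $i$. So $\min\{\bar x_i,\theta_i\}$ changes by at least
$a/8$, and there are $O(\mu/\delta)$ resets.

The increments satisfy the recursion in Lemma~\ref{kato}, with
$D^k=\diag(\alpha_i(c_i^k))$ and
\[
\bm\sigma^0=\tau(\bm g^0-T\bm z^0+\bm F^0),\qquad
\bm\sigma^k=\tau(\bm g^k-\bm g^{k-1}+\bm j^k).
\]
Here $j_i^k$ is the difference between the new and the old tangent at $x_i^k$. It
vanishes unless $i$ is reset at time $k$, and in that case
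$|j_i^k|\le C\delta(L+e^{-\bar x_i^k})$ by (\ref{adm}) and (\ref{slow}). Since the
previous reset, $\bar x_i$ has moved by at least $a/8$, so that $e^{-\bar x_i}$ has
varied by at least $(1-e^{-a/8})e^{-\bar x_i^k}$. Thus (\ref{bv}) and the bound on the
number of resets give $\sum_k\|\bm j^k\|_1=O(L\mu)$. Also $0\le F_i^0\le\delta L$. It
follows that
\[
\sum_k\|\bm\sigma^k\|_1=O(\tau L\mu),\qquad
\sum_k\one^T(T+D^k)|\bm v^k|=O(L\mu).
\]
The first estimate follows, because $D_{ii}^k\ge\delta$ at active nodes.

Finally, let $M_\infty$ be the transition matrix of the walk on $\ZZ^d$. The columns of
$M_\infty-(M-\tau D^k)$ indexed by $\Omega$ are nonnegative, with sums
$\tau\one^T(T+D^k)$. Hence
\[
\|\bm v^0\|_1+\sum_{k<K-1}\|\bm v^{k+1}-M_\infty\bm v^k\|_1=O(\tau L\mu).
\]
Duhamel's formula now gives the second estimate, since
$\sum_{k\le K}\|\nabla^2p_k\|_1=O(\tau^{-1}\log N)$ by Lemma~\ref{kernel}.
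\end{proof}

\section{Compression of the linear evolution}\label{prop}

Once the points $c_i^k$ are given, (\ref{traj}) is an affine recursion. To make it
linear, we append to $\bm x^k$ the {\em auxiliary entries} $1,k/K,\dots,(k/K)^q$, where
$q=\lfloor C_0\log N\rfloor$, and we call the resulting vector $\bm\xi^k$. Then
\[
\bm\xi^k=A^k\bm\xi^{k-1},\qquad k\ge1 .
\]
For $k\le0$ we put $\bm\xi^k=\bm\xi^0$, and we let $A^k$ map any vector to $\bm\xi^0$
times its first auxiliary entry. The block of $A^k$ indexed by $\Omega\times\Omega$ lies
between $O$ and $M$, and the auxiliary rows vanish on $\Omega$.

A {\em switch} is a pair $(i,k)$ such that $i$ is reset at time $k$, or $g_i^k$ and
$g_i^{k-1}$ come from different polynomial pieces. Row $i$ of $A^{k+1}$ differs from that
of $A^k$ only at a switch. Switches arrive in chronological order. At every stage, the
future is provisionally defined by assuming that no further switch occurs.

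For $0\le j\le J$ and $k\in2^j\ZZ$, let $S_j^k=A^k\cdots A^{k-2^j+1}$. There is
$\Gamma=N^{O(1)}$ which bounds the dimension, the spectral norms of all the $S_j^k$, and
the Euclidean norms of $\bm\xi^0,\dots,\bm\xi^K$. Let $\ell_j$ be the largest power of
two not exceeding $\sqrt{1+\tau2^j}$. The {\em cells of level $j$} are the nonempty
intersections of $\Omega$ with the dyadic cubes of side $\ell_j$. Cells of level $0$ are
single nodes, and any other cell consists of at most $2^d$ cells of the previous level.

\begin{lem}\label{rank}
For every integer $m\ge\log_2\Gamma$, there are $\rho=O(m)$ and $r=m^{O(1)}+q$ such
that, whatever the switches:
\begin{itemize}
\item the entries of $S_j^k$ joining nodes at a distance greater than $\rho\ell_j$ have
Frobenius norm at most $2^{-m}$;
\item for any cell $B$ of level $j$, the rows of $S_j^k$ indexed by $B$ form a matrix
whose $(r+1)$st singular value is at most $2^{-m}$.
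\end{itemize}
\end{lem}
\begin{proof}
The first statement follows from Lemma~\ref{kernel}. In the second one, the auxiliary
columns add at most $q+1$ to the rank, so we disregard them. Let $s$ be the power of two
with $m<s\le2m$. If $2^j<s$, then $B$ has at most $(1+s)^{d/2}$ nodes, and we are done.

Otherwise, split the product into $s$ factors, each made of $2^j/s$ steps. In each
factor, delete the entries joining nodes at a distance greater than $\rho\ell_j$. For
$\rho=Cm$, this changes the product by at most $2^{-m-1}$ in spectral norm. The rows in
$B$ of the product are not affected if we also delete, in each factor, the rows at a
distance greater than $s\rho\ell_j$ from $B$. Row sums are at most one, so by
Lemma~\ref{kernel} each factor now has squared Frobenius norm at most
\[
C(s\rho\ell_j)^d\,(1+\tau2^j/s)^{-d/2}\le C(s\rho)^ds^{d/2}=:r_0 .
\]
It therefore has at most $4r_0$ singular values above $1/2$. The product is thus within
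$2^{-s}\le2^{-m-1}$ of a matrix of rank at most $4r_0s$.
\end{proof}

We now build block diagonal matrices $Q_j^k$ with orthonormal columns, and reduced
propagators $R_j^k$. Each $Q_j^k$ has one block for every cell of level $j$, and an
identity block for the auxiliary entries. Put $e_j=(23\Gamma^3)^j2^{-m}$, where
$m=O(\log^2N)$ is sufficiently large. We start from $Q_0^k=I$ and $R_0^k=A^k$, and for
$j\ge1$ we proceed as follows.
\begin{enumerate}
\item Form $Y=R_{j-1}^kR_{j-1}^{k-2^{j-1}}$.
\item For each cell $B$ of level $j$, let $Y_B$ consist of the rows of $Y$ belonging to
its subcells. Apply the Gram--Schmidt process with column pivoting to $Y_B$, until all
residual columns have norm at most $8\Gamma e_{j-1}$. The vectors found form the block
$B$ of a block diagonal matrix $E_j^k$, whose auxiliary block is the identity.
\item Set $Q_j^k=Q_{j-1}^kE_j^k$. Obtain $R_j^k$ from
$\widehat R=(E_j^k)^TYE_j^{k-2^j}$ by deleting the blocks which join cells at a distance
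greater than $\rho\ell_j$.
\end{enumerate}
The matrices $Q_j^k$ are never formed explicitly.

\begin{lem}\label{compress}
All the blocks of $E_j^k$ and $R_j^k$ have size $\Ot(1)$, and
\[
\|S_j^kQ_j^{k-2^j}-Q_j^kR_j^k\|_2\le e_j .
\]
\end{lem}
\begin{proof}
We argue by induction, writing $e=e_{j-1}\le1/3$. Two applications of the hypothesis give
$\|S_j^kQ_{j-1}^{k-2^j}-Q_{j-1}^kY\|_2\le3\Gamma e$. By Lemma~\ref{rank}, $Y_B$ has norm
at most $2\Gamma$, and its $(r+1)$st singular value is at most $4\Gamma e$. The product
of the first $s$ pivots is the volume spanned by $s$ columns, so it does not exceed the
product of the $s$ largest singular values (cf.\ \cite{DPW}). If $s>r$ pivots are taken,
then $(8\Gamma e)^s\le(2\Gamma)^r(4\Gamma e)^{s-r}$. Hence $s\le r(m+1)=\Ot(1)$.

All the residuals together have Frobenius norm at most $8\Gamma^2e$. Consequently,
$\|S_j^kQ_j^{k-2^j}-Q_j^k\widehat R\|_2\le11\Gamma^2e$. Thus $\widehat R$ is within
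$11\Gamma^3e$ of $(Q_j^k)^TS_j^kQ_j^{k-2^j}$ in Frobenius norm. By Lemma~\ref{rank}, the
deleted blocks have Frobenius norm at most $2^{-m}+11\Gamma^3e$, and the claim follows.
\end{proof}

The state is recovered through coordinate vectors $\bm\zeta_j^k$, defined for the
multiples $k$ of $2^j$ in $[0,K]$. Let $\bm\zeta_J^0$ be the first auxiliary column of
$R_J^0$, let $\bm\zeta_J^K=R_J^K\bm\zeta_J^0$, and for $j<J$ put
\begin{equation}\label{query}
\bm\zeta_j^k=\begin{cases}E_{j+1}^k\bm\zeta_{j+1}^k,&\mbox{if $2^{j+1}$ divides $k$},\\
R_j^k\bm\zeta_j^{k-2^j},&\mbox{otherwise.}\end{cases}
\end{equation}
The first alternative leaves $Q\bm\zeta$ unchanged. The second one occurs at most once
per level, and it turns an error $\epsilon\le1$ into one at most
$\Gamma\epsilon+2\Gamma e_J$. Therefore, for any prescribed constant $C_2$, a suitable
$m=O(\log^2N)$ gives
\begin{equation}\label{acc}
\|\bm\xi^k-Q_j^k\bm\zeta_j^k\|_2\le N^{-C_2},\qquad
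\|\bm\xi^k-Q_j^kR_j^k\bm\zeta_j^{k-2^j}\|_2\le N^{-C_2}.
\end{equation}

\begin{thm}\label{engine}
After $\Ot(n)$ initial operations, all the matrices $E_j^k$ and $R_j^k$ can be maintained
with $\Ot(1)$ operations per switch. Any block of any $\bm\zeta_j^k$ is available in
$\Ot(1)$ operations. In particular, so is any $x_i^k$, with error at most $N^{-C_2}$.
\end{thm}
\begin{proof}
Let the {\em record} $(j,k,B)$ consist of the block $B$ of $E_j^k$ and the block row $B$
of $R_j^k$. It is computed from $\Ot(1)$ records of level $j-1$. These belong to times in
$[k-3\cdot2^{j-1},k]$ and to cells within $O(\rho\ell_j)$ of $B$. Ties in the pivoting are
broken in a fixed order. By induction, the record is then a function, not depending on
$k$, of the auxiliary rows and of the rows within $O(J\rho\ell_j)$ of $B$ in the matrices
$A^{k'}$, $k-3\cdot2^j<k'\le k$.

For each cell, we store the times at which its record may change, together with the new
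values. A switch at time $k$ affects $\Ot(1)$ cells. Working by increasing levels, we
recompute their records at the next four multiples of $2^j$. The fourth one is the
{\em stationary record}, which is valid at all later times. Any record can be retrieved
by binary search. Finally, one block in (\ref{query}) requires, at each higher level
$j'$, only blocks within $O(J\rho\ell_{j'})$ of it.
\end{proof}

\section{Tracking linear functionals}\label{track}

Theorem~\ref{engine} evaluates the trajectory, but it does not say when and where one
should look at it. We first solve this problem for a fixed family of {\em probes}. A
probe is a linear combination, with coefficients in $[-1,1]$, of at most four entries of
$\bm x$. It is either on or off, and this status may change only at a switch of one of
its nodes. A {\em reading} is an evaluation of a probe through Theorem~\ref{engine}.

Two probes belong to the same {\em group of level $j$} if their nodes meet the same set
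of cells of that level. The groups form a forest, in which each group has $O(1)$
children. Let $\chi$ bound both the number of groups involving any one cell and the
number of probes involving any one node.

A node is {\em near} a group of level $j$ if it is within $CJ\rho\ell_j$ of one of the
cells of the group, where $C$ is large enough to cover all the dependencies below. At
time $k$, the {\em current interval} of the group is the dyadic interval
$\mathcal I=[k_0,k_0+2^j]$ with $k_0\le k<k_0+2^j$. The group is {\em disturbed} if a
switch has occurred near it at a time in $[k_0-3\cdot2^j,k]$. The parent of a disturbed
group is disturbed. So are all groups at time $0$, and the roots at all times.

Let the rows of $\Lambda_G$ be the probes of the group $G$ which are on. For a multiple
$s\le k_0$ of $2^j$, define $u_G\ge0$ by
\begin{equation}\label{test}
u_G^2=\|\Lambda_G(\bm\xi^{k_0}-\bm\xi^s)\|_2^2+
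\sum_{[k',k'']\subseteq\mathcal I\ \mathrm{dyadic}}
\|\Lambda_G(\bm\xi^{k''}-\bm\xi^{k'})\|_2^2 .
\end{equation}
Every initial part of $\mathcal I$ is a union of at most $J+1$ dyadic intervals, and
every step lies in at most $J+1$ of them. Therefore:
\begin{enumerate}
\item[(a)] throughout $\mathcal I$, each of these probes is within $(J+2)u_G$ of its value
at time $s$;
\item[(b)] their variations on $[s,k_0+2^j]$ add up to at least $u_G/(J+2)$.
\end{enumerate}

\begin{lem}\label{forms}
Suppose that no switch has occurred near $G$ from time $s-3\cdot2^j$ on. Then $u_G$ can
be computed, with error at most $1/N$, in $\Ot(1)$ operations. This requires $\Ot(\chi)$
additional operations per switch. The computed value remains accurate if switches which
are not near $G$ are added later in $\mathcal I$.
\end{lem}
\begin{proof}
Denote the stationary matrices by $Q_j$, $E_j$, $R_j$. We maintain
$\Theta_G=(\Lambda_GQ_j)^T\Lambda_GQ_j$ and a matrix $\Psi_G$ through the recursions
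\begin{align*}
\Theta_G&=\sum_{G'}E_j^T\Theta_{G'}E_j,\\
\Psi_G&=(R_j-I)^T\Theta_G(R_j-I)+
\sum_{G'}E_j^T\big(\Psi_{G'}+R_{j-1}^T\Psi_{G'}R_{j-1}\big)E_j .
\end{align*}
Here $G'$ runs over the children of $G$. At level $0$ one has
$\Theta_G=\Lambda_G^T\Lambda_G$, and the last sum is absent. Both matrices involve only
the auxiliary block and the cells within $O(J\rho\ell_j)$ of those of $G$. So they have
size $\Ot(1)$, and a switch affects $\Ot(\chi)$ of them.

By the hypothesis, all the records involved are stationary from time $s$ on. Comparing
the recursion for $\Psi_G$ with (\ref{query}), one sees that
\[
(\bm\zeta_j^{k_0}-\bm\zeta_j^s)^T\Theta_G(\bm\zeta_j^{k_0}-\bm\zeta_j^s)
+(\bm\zeta_j^{k_0})^T\Psi_G\,\bm\zeta_j^{k_0}
\]
is the right-hand side of (\ref{test}), with every state replaced by one of its
approximations in (\ref{acc}). There are $N^{O(1)}$ terms, so a large $C_2$ gives the
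stated accuracy. Later switches which are not near $G$ do not change this expression,
and (\ref{acc}) holds for every sequence of switches.
\end{proof}

\begin{thm}\label{tracking}
Let $\eta\le1$ and $1/\eta=\Ot(1)$. The trajectory can be advanced from time $0$ to time
$K$ so that, at each time $k$, every probe which was on during the last step is within
$\eta$ of its latest reading. The switches at time $k$ may depend on the readings up to
time $k$, provided that they occur at times of readings or at times known in advance.
If there are $n_s$ switches, and $\mathcal V$ is the sum of the variations of the probes
while they are on, then the number of operations and of readings is
$\Ot(\chi^2(n_s+\mathcal V))$.
\end{thm}
\begin{proof}
Put $\eta_1=\eta/(4(J+2)^2)$. Each group is either open or closed, and its {\em stamp} is
the last time at which it was closed. At time $k$ we perform the following steps.
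\begin{enumerate}
\item Read the probes of the open groups of level $0$ (all the probes, if $k=0$). Then
receive the switches at time $k$.
\item Close the open groups whose interval ends at $k$.
\item Open all the disturbed groups.
\item From the top level down, test each closed child $G$ of an open group, unless it has
already been tested in its current interval. The test uses the stamp of $G$ as $s$. It
opens $G$ if the computed $u_G$ exceeds $\eta_1$.
\end{enumerate}
The parent of an open group is always open. A tested group has been closed, hence not
disturbed, since its stamp. So Lemma~\ref{forms} applies, and the status of its probes
has not changed since then. By (a), we obtain the following property. If $G$ is closed
and its parent is open during some step, then at the end of that step the probes of $G$
which are on are within $2(J+2)\eta_1$ of their values at the stamp of $G$.

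Consider a probe which is on but is not read at time $k$. Let $G_0,\dots,G_j$ be the
groups containing it which were closed during the last step. Their stamps satisfy
$s_0\le\dots\le s_j<s_{j+1}:=k$, and $s_0$ is the time of the latest reading. If
$s_l<s_{l+1}$, then $G_l$ was closed and its parent was open during the step ending at
$s_{l+1}$. Adding the corresponding bounds, the probe has changed by at most
$2(J+1)(J+2)\eta_1\le\eta/2$ since time $s_0$. The reading itself has error at most
$\eta/2$.

It remains to count the pairs (group, interval) for which the group is opened. Each
switch disturbs $\Ot(\chi)$ such pairs. For any other opened pair, the test is accurate
for the final trajectory. By (b), the probes of the group then vary by at least
$\eta_1/(2(J+2))$ between the stamp and the end of the interval. For a fixed group these
periods do not overlap, and each probe lies in $J+1$ groups. Thus there are
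$\Ot(\chi n_s+\mathcal V)$ openings, each causing $O(1)$ tests and at most $\chi$
readings.

Without a new switch, step 3 can only reopen groups which have just been closed. So
nothing happens except at switches, and at the midpoints and ends of the intervals of
open groups. All other times are skipped by means of a priority queue.
\end{proof}

\section{Locating an approximate minimum}\label{tour}

By Theorem~\ref{few}, we can afford to track the active nodes and the deviations of
$\bm x$ from affine functions. We have no such bound for the values at the inactive
nodes. To find out when one of them reaches its spring, we solve the following planar
problem.

Consider a square of $\nu^H\times\nu^H$ lattice points, recursively divided into
$\nu\times\nu$ subsquares, down to single points. A function $\phi$ is given on it. A
{\em move} adds to $\phi$, on one of these squares, an affine function bounded by one on
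that square. By storing the sum of the moves made on each square, any value of $\phi$ is
available in $O(H)$ operations. A {\em moment} $t$ refers to the situation after $t$
moves.

Each square $\cB$ stores a candidate point $i_\cB$, chosen at the moment $t'$ of its last
{\em evaluation}. At a later moment $t$, its {\em amplitude} is
\[
U_\cB=\big(\mbox{oscillation of $\phi(t)-\phi(t')$ over the corners of }\cB\big)+4n_\cB ,
\]
where $n_\cB$ counts the moves made in $(t',t]$ on squares strictly contained in $\cB$.
It is computed from four stored values and a counter, and it vanishes for single points.
On $\cB$, the function $\phi(t)-\phi(t')$ is within $n_\cB$ of the affine function
contributed by the other moves. Hence $U_\cB$ bounds the oscillation over $\cB$ of both
these functions.

To evaluate a square $\cA$, we select the child $\cB$ with the smallest value of
$\phi(i_\cB)-U_\cB$. If $U_\cB<1$, we set $i_\cA=i_\cB$ and stop. Otherwise, we evaluate
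$\cB$, which makes $U_\cB=0$, and repeat the selection. Initially, all squares are
evaluated from the bottom up. Afterwards, the largest square is evaluated after each
move.

\begin{lem}\label{cand}
Just after the evaluation of a square $\cA$ of side $\nu^l$, one has
$\phi(i_\cA)\le\min_\cA\phi+l$. Moreover, whenever a child $\cB$ of $\cA$ is selected,
\begin{equation}\label{crit}
\min_\cB\phi-\min_\cA\phi\le H+U_\cB .
\end{equation}
\end{lem}
\begin{proof}
By induction, every child $\cB'$ satisfies
$\phi(i_{\cB'})-U_{\cB'}\le\min_{\cB'}\phi+l-1$. So the selected one satisfies
$\phi(i_\cB)\le\min_\cA\phi+l-1+U_\cB$, which gives both statements.
\end{proof}

To an evaluation of a square of side $r$, made when its amplitude is $U$, we give the
weight $\min\{U,r^2\}$. The initial evaluation has weight $r^2$. Let $W(\cA)$ be the
total weight of the evaluations of $\cA$.

A change of slope produces in each child $1/\nu$ times the amplitude it produces in
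$\cA$. There are $\nu^2$ children, so one might fear the loss of a factor $\nu$ per
level. The next result rules this out. The reason is that only about $\nu$ children can
be close to the minimum both before and after the change.

\begin{lem}\label{amort}
Suppose that there are $N^{O(1)}$ moves, and that $m_\cA$ of them are made on squares
strictly contained in $\cA$. Then
\[
\sum_{\cB\ \mathrm{child\ of}\ \cA}W(\cB)\le CH\log^2N\,\big(W(\cA)+\nu^2m_\cA\big).
\]
\end{lem}
\begin{proof}
Let $r$ be the side of the children, so that $W(\cA)\ge\nu^2r^2$. We may assume $r>1$.
Call an evaluation of a child {\em major} if it is not one of its first two, and its
amplitude is at least half that of the previous one. After the initial evaluation, the
amplitudes lie between $1$ and $N^{O(1)}$. So a string of evaluations which are not major
has length $O(\log N)$, and the weights do not increase along it. It therefore suffices to
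fix a power of two $u\ge1$, and to bound by $CH(W(\cA)+\nu^2m_\cA)$ the total weight of
the major evaluations with amplitude in $[u,2u)$.

To such an evaluation of $\cB$, at the moment $t$, we associate the period $[t',t]$ which
starts at the previous evaluation of $\cB$. By (\ref{crit}),
\begin{equation}\label{both}
\min_\cB\phi-\min_\cA\phi\le5Hu\qquad\mbox{at both $t'$ and $t$.}
\end{equation}

Make a cut at every $(\lfloor u/32\rfloor+1)$st move strictly inside $\cA$. There are at
most $32m_\cA/u$ cuts, and they divide the moments into {\em epochs}. Each cut is crossed
by at most $\nu^2$ periods, so these periods have total weight at most $64\nu^2m_\cA$.
From now on we only consider periods contained in one epoch.

Let $\bm\sigma(t)$ be the sum of the gradients of the moves made, up to the moment $t$, on
$\cA$ and on the squares containing it. For two moments $t',t$ of one epoch,
$\phi(t)-\phi(t')$ is, on $\cA$, within $u/32$ of an affine function with gradient
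$\bm\sigma(t)-\bm\sigma(t')$. Hence $U_\cB$ is within $6u/32$ of
$(r-1)\|\bm\sigma(t)-\bm\sigma(t')\|_1$. With $\kappa=u/(r-1)$, each period under
consideration satisfies
\begin{equation}\label{slope}
3\kappa/4\le\|\bm\sigma(t)-\bm\sigma(t')\|_1\le9\kappa/4 .
\end{equation}

Divide the evaluations of $\cA$ into consecutive {\em runs}. A new run starts when
$\bm\sigma$ differs by more than $\kappa/8$, in the 1-norm, from its value at the start of
the current run. The amplitude of an evaluation of $\cA$ is at least $\nu r-1$ times the
1-norm of the change of $\bm\sigma$ since the previous one. So, between the starts of two
consecutive runs, the amplitudes add up to more than $\nu u/8$, and the weights to at
least $(\nu/8)\min\{u,r^2\}$. The runs and the epochs together thus divide the
evaluations of $\cA$ into at most
\begin{equation}\label{pieces}
\frac{9W(\cA)}{\nu\min\{u,r^2\}}+\frac{32m_\cA}{u}
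\end{equation}
pieces. In each piece, any two values of $\bm\sigma$ differ by at most $\kappa/4$.

We claim that $O(H\nu)$ periods end in a given piece. By (\ref{slope}), each child has at
most one of them, and in this period some component of $\bm\sigma$ changes by at least
$3\kappa/8$. By symmetry, we only count the children for which $\sigma_1$ increases by
that much. Let $\cB$ and $\widehat\cB=\cB+(Dr,0)$, with $D\ge1$, be two of them in the same
row, with periods $[t',t]$ and $[\hat t',\hat t]$. Then $t'$ and $\hat t$ lie in the same
epoch, and
\[
\sigma_1(\hat t)-\sigma_1(t')\ge\kappa/8,\qquad
\|\bm\sigma(\hat t)-\bm\sigma(t')\|_1\le5\kappa/2 .
\]
Put $\Delta=\min_{\widehat\cB}\phi-\min_\cB\phi$. The affine approximation of
$\phi(\hat t)-\phi(t')$ gives
\[
\Delta(\hat t)-\Delta(t')\ge\frac{Dr\kappa}{8}-\frac{5(r-1)\kappa}{2}-\frac{u}{16}
\ge\Big(\frac D8-3\Big)u .
\]
On the other hand, (\ref{both}) gives $\Delta(\hat t)\le5Hu$ and $\Delta(t')\ge-5Hu$. Hence
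$D\le80H+24$. Each of the $\nu$ rows thus contributes $O(H)$ children, which proves the
claim.

Every period has weight at most $2\min\{u,r^2\}$. Multiplying by $O(H\nu)$ and by
(\ref{pieces}), we obtain the required bound.
\end{proof}

\begin{thm}\label{minimum}
For any sequence of $m=N^{O(1)}$ moves, a point where $\phi$ is within $H$ of its minimum
can be maintained with a total of $\nu^{O(1)}(CH\log^2N)^{H+1}(\nu^{2H}+m)$ operations.
\end{thm}
\begin{proof}
The accuracy follows from Lemma~\ref{cand}. The amplitudes of the largest square are at
most $6$, so its weight is at most $\nu^{2H}+6m$. At each level, $\sum_\cA m_\cA\le m$.
By Lemma~\ref{amort}, the total weight of all the squares is therefore at most
$(CH\log^2N)^H(\nu^{2H}+\nu^2m)$. Every evaluation of a smaller square has weight at least
one. Apart from the recursive calls, an evaluation costs $O(H\nu^4)$.
\end{proof}

\section{The complete procedure}\label{all}

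We now prove Theorem~\ref{main}. Choose
\[
H=\Big\lceil\sqrt{\log N/\log\log N}\,\Big\rceil,\qquad
\nu=\big\lceil(N+2)^{1/H}\big\rceil,\qquad \eta=\frac{a}{200H}.
\]
Then $\nu$, $(CH\log^2N)^H$ and $\nu^H/N$ are all
$\exp(O(\sqrt{\log N\log\log N}))$.

By fixing the last $d-2$ coordinates, we slice the grid into $N^{d-2}$ planes. In each
plane we subdivide the square $\{-1,\dots,\nu^H-2\}^2$ as in Section~\ref{tour}. For a
square $\cA$, let $\Pi_\cA\bm x$ be the affine function which interpolates $\bm x$ at the
lower left, lower right and upper left corners of $\cA$. For a single point, it is the
value at that point. For the largest square it is zero, since its corners lie outside
$\Omega$.

We use two kinds of probes.
\begin{itemize}
\item For each child $\cB$ of each square $\cA$, we take the values of
$\bm x-\Pi_\cA\bm x$ at the interpolation points of $\cB$. Nodes outside $\Omega$ are
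dropped from these combinations. These probes are always on.
\item For each $i\in\Omega$, we take $x_i$. This probe is on while $i$ is active.
\end{itemize}

\begin{lem}\label{probes}
For these probes, $\chi=O(H\nu^2)$. On the event in Theorem~\ref{few}, their total
variation along any lazy admissible trajectory is $\mathcal V=\Ot(\nu^2\mu)$.
\end{lem}
\begin{proof}
Fix a cell of side $\ell$, and consider the probes which involve it and come from squares
$\cA$ of side $r$. If $r\le\ell$, their nodes lie in this cell or in adjacent ones, so they
form $O(1)$ groups. If $r>\ell$, the planar projection of the cell meets at most four such
squares, each giving at most $3\nu^2$ probes per plane. The copies of one probe in the
planes through the cell meet only four fixed dyadic cubes, so they form $O(1)$ groups.
Also, a node belongs to at most $3H\nu^2+1$ probes. This proves the bound on $\chi$.

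Next, any function $v$ on a square $\cA$ of side $r$ satisfies
\begin{equation}\label{sob}
\max_\cA|v-\Pi_\cA v|\le4\|\nabla^2v\|_{\ell^1(\cA)} .
\end{equation}
Indeed, choose a row $t_0$ which carries at most the fraction $1/r$ of the $\ell^1$ norm of
the horizontal second differences. On that row, $v$ differs from an affine function by at
most this norm. Choose a column $s_0$ in the same way. Since
$v(s,t)-v(s,t_0)-v(s_0,t)+v(s_0,t_0)$ is, up to the sign, a sum of mixed differences, $v$
is within $\|\nabla^2v\|_{\ell^1(\cA)}$ of an affine function. Now (\ref{sob}) follows,
because $\Pi_\cA$ reproduces affine functions and has norm at most $3$.

By (\ref{sob}), the probes of the first kind vary by at most
$12H\nu^2\sum_k\|\nabla^2\bm v^k\|_1$ in total. Theorem~\ref{few} bounds both this sum and
the variation of the probes of the second kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
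Draw the $\theta_i$, and discard the sample if one of them exceeds $L$. Advance
(\ref{traj}) by means of Theorem~\ref{tracking}, choosing the resets as follows.

Each $x_i$ is the telescoping sum of the values $(\Pi_\cB\bm x-\Pi_\cA\bm x)(i)$ over the
$H$ pairs of a square $\cA$ and a child $\cB$ containing $i$. Each term is affine on $\cB$,
and is determined by at most three probes. Replacing the probes by their latest readings,
we obtain a vector $\bm X$ which satisfies, at all times,
\[
\|\bm X-\bm x^k\|_\infty\le3H\eta\le a/64 .
\]
In each plane we apply Theorem~\ref{minimum}, in units of $3\eta$, to the function
\[
\phi_i=X_i-c_i+a\quad(i\in\Omega),\qquad \phi_i=X_i+1\quad(i\notin\Omega).
\]
By (\ref{slow}), two consecutive readings of a probe of the first kind differ by at most
$3\eta$, so each new reading is one move. A reset after time $0$ changes $c_i$ by at most
$2a$, and we represent it by $O(H)$ moves on a single point.

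All nodes are reset at time $0$. After the readings at a later time $k$, we apply two
rules.
\begin{enumerate}
\item Reset each active node $i$ whose probe $x_i$ has just been read, with a value at
least $c_i-a/16$.
\item In each plane where a move has been made, reset the reported point $i$ as long as
$\phi_i\le a/16$.
\end{enumerate}
The resets use $X_i$ in (\ref{reset}). Both rules respect (\ref{lazy}). A node which has just
been reset satisfies (\ref{adm}) and $\phi_i\ge a/2$, so rule 2 terminates.

When it does, $\min\phi>a/16-3H\eta$. Hence $x_i\ge c_i-a$ at all nodes, until the next
readings. A reset opens the group of the probe $x_i$, which is therefore read at the next
step. So rule 1 keeps the latest reading of an active node below $c_i-a/16$, which gives
$x_i\le c_i$. By induction on $k$, the trajectory is lazy and admissible.

By Lemmas~\ref{euler} and \ref{err} and Theorem~\ref{engine}, the stored records return any
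$z_i(t)$ in $\Ot(1)$ operations, with error at most $L+2\le2L$. They thus return any
$y_i(t)$ with error at most $\varepsilon$. This holds for every accepted sample.

Finally, consider the event in Theorem~\ref{few}. There are then $n_b+\Ot(\mu)$ switches. By
Theorem~\ref{tracking} and Lemma~\ref{probes}, the cost of the tracking and the number of
moves are both $\nu^{O(1)}\Ot(n_b+\mu)$. Adding the costs in Theorem~\ref{minimum} over the
$N^{d-2}$ planes, and using $\mu\ge N^d$, we get a total of
\[
(n_b+\mu)\exp\Big(O\big(\sqrt{\log N\log\log N}\big)\Big)
\]
operations. We run independent trials, doubling the allowed number of operations each
time, until one of them is completed. Once the allowance exceeds the above bound, each
trial succeeds with probability at least $3/4$. The expected cost is therefore of the same
order.
\end{proof}

\section{Conclusions}\label{fine}

For constant coefficient stencils with Dirichlet conditions in dimension $d\ge2$, and for
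data satisfying {\bf A2}--{\bf A3} with $V=O(1)$ and $n_b=O(N^d)$, the whole evolution of the
semidiscrete obstacle problem can be computed to accuracy $h^2$ in $N^{d+o(1)}$ expected
operations. Up to a factor $N^{o(1)}$, this is the cost of a single time step on the full
grid, however the coincidence set moves.

The result concerns asymptotic complexity in exact arithmetic. The hidden factors are
large, and the procedure has not been implemented. The theorem does not cover $d=1$,
variable diffusion coefficients, or the Neumann conditions also considered in \cite{BS}.
For accuracies below $h^2$ our bound grows like $1/\varepsilon$, and we do not know whether
this is necessary.

\end{document}
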